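# The Regret of Quantum Bandit Convex Optimization at Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial bandit convex optimization with a quantum oracle of finite precision. The losses are convex and 1-Lipschitz on the unit ball of $\mathbb R^n$ and are fixed in advance. In each of $T$ rounds the player makes one phase query of strength at most $\lambda$ and pays the expected loss of the queried superposition. It may keep quantum memory between rounds. For constant precision ($\lambda=1$) and $n\ge12$, we prove the following. (i) For $n\le T\le n^{5/2}$, the minimax regret is $\Theta(n^{1/3}T^{2/3})$. (ii) For every $T\ge2$, regret $O(n^{3/4}\sqrt T\log^2T)$ is achievable, and no bound of this form valid for all $T$ has an exponent below $3/4$. With classical noisy values, the corresponding exponent lies between $4/3$ and $3/2$. (iii) For strongly convex losses with a fixed modulus $\alpha\le1/5$ and $n\le T\le n^3$, the minimax regret is $\sqrt{nT}$ up to a factor $O(\log T)$. The dependence on $\lambda$ is made explicit. For general convex losses and $T\gg n^{5/2}$, our upper and lower bounds do not match.

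## 1 Introduction

A quantum computer can extract a whole gradient from one evaluation of a function [1]. He, Yang, Zhang and Li [2] used this to obtain dimension-free $O(\sqrt T)$ regret in online convex optimization with four quantum evaluations per round, and $O(\log T)$ regret for strongly convex losses. They asked whether one query per round can give $\sqrt T$ regret.

Their model differs from the usual bandit problem in two further respects. The oracle resolves differences that are polynomially small in $n$ and $T$, and the player is not charged for the points it queries. In the classical problem, imprecise feedback and costly exploration are the main sources of difficulty. We ask how much of the quantum advantage survives when both are present. A polynomial advantage survives, and we identify it over a polynomial range of horizons.

### 1.1 Bandit convex optimization

Let $\mathcal K$ be the Euclidean unit ball of $\mathbb R^n$. An oblivious adversary fixes convex 1-Lipschitz functions $f_1,\dots,f_T:\mathcal K\to\mathbb R$. In round $t$ the player selects $x_t\in\mathcal K$, pays $f_t(x_t)$, and receives feedback about that value only. Its regret is
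$$\sum_{t=1}^T\mathbb E f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
The minimax regret is the smallest worst-case regret that a player can guarantee.

### 1.2 Related work

Table 1 collects the closest results by type of feedback.

**Classical feedback.** Gradients give regret $O(\sqrt T)$ [3], or $O(\log T)$ under strong convexity [4]. Two exact values per round give $O(\sqrt{nT})$ [5]. For one noisy value, the method of Flaxman, Kalai and McMahan [6] gives $O(n^{1/2}T^{3/4})$. Bakhtiari, Jamieson, Lattimore and Ratliff [7] recently obtained $\widetilde O(n^{3/2}\sqrt T)$. Rajaraman and Han [8] proved the lower bounds in the table by hiding a linear relation among the coordinates, which they call a tube. Our hard instances also use a hidden tube.

**Quantum feedback, changing losses.** The algorithm of [2] and its exp-concave extension [9] estimate a gradient within each round. Both rely on high precision and free queries.

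**Quantum feedback, one fixed loss.** Regret polylogarithmic in $T$ is known for stochastic linear bandits [10], and for stochastic convex bandits with free queries [11]. Liu, Li and Lui [12] proved a lower bound of order $n^{3/2}$, up to a logarithm, for quantum linear bandits. They relate Fisher information to regret, in a model where actions are selected classically. Offline optimization with inexact quantum evaluations is studied in [11, 13]. We know of no earlier matching bounds for adversarial convex losses with a finite-precision quantum oracle.

| Reference | Feedback per round | Regret |
|---|---|---|
| [5] | two exact classical values | $O(\sqrt{nT})$ |
| [2] | four free quantum queries, high precision | $O(\sqrt T)$ |
| [6, 8] | one classical value, unit noise | $\Theta(n^{1/2}T^{3/4})$ for $n^2\lesssim T\lesssim n^{10/3}$ |
| [8] | one classical value, unit noise | $\Omega(n^{4/3}\sqrt T)$ for $T\gtrsim n^{10/3}$ |
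| [7] | one classical value, unit noise | $\widetilde O(n^{3/2}\sqrt T)$ |
| This work | one phase query, $\lambda=1$ | $\Theta(n^{1/3}T^{2/3})$ for $n\le T\le n^{5/2}$ |
| This work | one phase query, $\lambda=1$ | $O(n^{3/4}\sqrt T\log^2T)$ |

*Table 1. Regret for convex 1-Lipschitz losses on the unit ball. Unit noise is the natural classical benchmark for $\lambda=1$.*

### 1.3 Problem setting and our contributions

In round $t$ the player specifies commuting observables $x_t\in\mathcal K$ and $a_t\in[-\lambda,\lambda]$ of its quantum memory. The oracle acts once:
$$|x,a\rangle\longmapsto e^{\mathrm iaf_t(x)}|x,a\rangle .$$
The player pays the expectation of $f_t(x_t)$ in the queried state. Between queries it may apply any quantum operation. It has no access to the oracles of earlier rounds. We allow ideal continuous registers and count only queries.

This is the phase oracle of [14]. It is also the oracle $|x,q\rangle\mapsto|x,q+f_t(x)\rangle$ of [2], written in the Fourier basis of $q$ and restricted to frequencies at most $\lambda$. Thus $1/\lambda$ is the resolution of the answer register.

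Let $\mathcal R$ denote the minimax regret, let $\mathcal R_\alpha$ denote its restriction to $\alpha$-strongly convex losses, and put
$$\kappa=n/\lambda .$$
For $n\ge12$, our results are as follows.

1. For every $\lambda>0$ and $\kappa\le T\le\kappa n^{3/2}$,
$$\mathcal R=\Theta\big(\sqrt T+\kappa^{1/3}T^{2/3}\big).$$
For $T\le\kappa$ the regret is $\Theta(T)$. (Theorems 1 and 4)

2. For $\lambda\le\sqrt n$ and every $T\ge2$,
$$\mathcal R=O\big(n^{3/4}\sqrt{T/\lambda}\,\log^2T\big).$$
At $T=\lceil n^{5/2}/\lambda\rceil$ this is tight up to the logarithms. (Theorems 3 and 4)

3. For fixed $0<\alpha\le1/5$ and $\max\{2,\kappa,1/\kappa\}\le T\le\kappa n^2$, the regret $\mathcal R_\alpha$ lies between $\Omega(\sqrt{\kappa T})$ and $O(\sqrt{\kappa T}\log T)$. (Theorems 2 and 5)

These results address the single-query question of [2] in the following way.

- One query gives dimension-free $O(\sqrt T)$ regret when $\lambda\ge n\sqrt T$. As $T\to\infty$ with $T\le n$, this order of precision is necessary.
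- At constant precision, one query still gives $\widetilde O(\sqrt T)$ regret. Its dimension factor $n^{3/4}$ is below the classical lower bound of [8].
- At constant precision, the dimension-free logarithmic regret of [2] for strongly convex losses is impossible.

The upper bounds accumulate phases from different losses in one register before measuring. For long horizons we also adapt the shape of the exploring wave packet. As in classical second-order methods [7, 15], curvature pays for shrinking the packet. Momentum measurements can have heavy tails, so we use a matrix sketch whose analysis needs only second moments.

The lower bound puts the hidden matrix in superposition and tracks a log-determinant of its conjugate momentum. This is in the spirit of the multiplicative adversary method [16] and of Fourier-rank arguments [17]. The key step, Lemma 6, shows that a query moves this potential by at most $O(1/\kappa)$ times the loss paid for it.

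Sections 2 and 3 give the two algorithms, and Section 4 gives the lower bounds. Appendix A lists notation and standard facts. Appendix B proves the lemmas.

## 2 Bandit convex optimization with a fixed exploration radius

### 2.1 Algorithm

Let $\Pi$ be the Euclidean projection onto $\mathcal K$. For $X\in\mathbb R^n$ define
$$\psi_t(X)=f_t(\Pi X)+\operatorname{dist}(X,\mathcal K),\qquad \phi_t(X)=\psi_t(X)+\operatorname{dist}(X,\mathcal K).$$
Distance penalties of this kind are standard in online learning [18]. The phase $e^{\pm\mathrm i\lambda\phi_t(X)}$ is implemented by one query at $\Pi X$ and a known phase. The loss paid is at most $\mathbb E\psi_t(X)$.

**Lemma 1.** *Let $f_t$ be 1-Lipschitz and $\alpha$-strongly convex, with $\alpha\ge0$. Then $\phi_t$ is 3-Lipschitz, and for almost every $X$ and all $x\in\mathcal K$,*
$$\langle\nabla\phi_t(X),X-x\rangle\ge\psi_t(X)-f_t(x)+\tfrac\alpha2\|\Pi X-x\|^2 .$$
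*Moreover, $\psi_t$ is bounded below by a convex 1-Lipschitz extension of $f_t$ to $\mathbb R^n$.*

A *Gaussian register* $z\in\mathbb R^l$ has amplitude $(2\pi)^{-l/4}e^{-\|z\|^2/4}$. Its position is standard Gaussian, and remains so when phases are applied. Its momentum is $p=-\mathrm i\nabla_z$. The next lemma is a continuous form of Jordan's estimator [1].

**Lemma 2.** *Apply $e^{\mathrm iF(z)}$, with $F$ Lipschitz, to a Gaussian register and measure $p$. The outcome has the same first and second moments as $\nabla F(z)+\gamma/2$, where $z,\gamma$ are independent standard Gaussian vectors.*

**Algorithm 1 (Coherent batch gradient descent).** The inputs are a radius $\delta$ and step sizes $\eta_k$. Set $m=\lceil\kappa/\delta\rceil$ and $\mu_1=0$. Split the rounds into batches of length $m$, the last possibly shorter. In batch $k$:

1. Prepare a Gaussian register $z\in\mathbb R^n$, and let $X=\mu_k+\delta z/\sqrt n$.
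2. In each round $t$ of the batch, apply $e^{\mathrm i\lambda\phi_t(X)}$.
3. Measure $p$. Set $G_k=\sqrt n\,p/(\lambda\delta)$ and $\mu_{k+1}=\Pi(\mu_k-\eta_kG_k)$.

By Lemma 2, conditionally on the earlier batches,
$$\mathbb EG_k=\sum_{t\in\text{batch }k}\mathbb E\nabla\phi_t(X),\qquad \mathbb E\|G_k\|^2\le9m^2+\frac{\kappa^2}{4\delta^2}\le10m^2 .$$
Since $\Pi$ is nonexpansive, for every $x\in\mathcal K$,
$$\mathbb E\langle G_k,\mu_k-x\rangle\le\frac{\mathbb E\|\mu_k-x\|^2-\mathbb E\|\mu_{k+1}-x\|^2}{2\eta_k}+5\eta_km^2. \tag{1}$$

### 2.2 Analysis for general convex loss functions

**Theorem 1.** *If $T\ge\kappa$, then $\mathcal R=O(\sqrt T+\kappa^{1/3}T^{2/3})$.*

*Proof.* Take $\delta=(\kappa/T)^{1/3}$. Then $m\le T$, so there are $M\le2T/m$ batches. Take $\eta_k=1/(m\sqrt{10M})$. By Lemma 1 and $\mathbb E\|X-\mu_k\|\le\delta$, the regret against $x$ is at most
$$\sum_k\mathbb E\langle G_k,\mu_k-x\rangle+3\delta T .$$
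By (1), the sum is at most $m\sqrt{10M}\le\sqrt{20mT}$. Finally, $m\le1+\kappa^{2/3}T^{1/3}$. ∎

### 2.3 Analysis for $\alpha$-strongly convex loss functions

**Theorem 2.** *If $0<\alpha\le1$ and $T\ge\max\{2,\kappa,1/\kappa\}$, then $\mathcal R_\alpha=O(\alpha^{-1}\sqrt{\kappa T}\log T)$.*

*Proof.* Take $\delta=\sqrt{\kappa/T}\le1$ and $\eta_k=2/(\alpha mk)$. We have $\|\Pi X-x\|^2\ge\frac12\|\mu_k-x\|^2-\|X-\mu_k\|^2$. By Lemma 1, a full batch therefore has regret at most
$$\mathbb E\langle G_k,\mu_k-x\rangle-\frac{\alpha m}4\mathbb E\|\mu_k-x\|^2+4\delta m .$$
On substituting (1), the distance terms telescope. An incomplete batch costs at most $2m$. The total is at most $10m(1+\log T)/\alpha+4\delta T+2m$, and $m\le2\sqrt{\kappa T}$. ∎

## 3 Bandit convex optimization with adaptive exploration

### 3.1 Algorithm

Algorithm 1 uses a narrow packet in every direction, which makes the momentum noisy. Algorithm 2 narrows the packet according to the curvature it detects.

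Assume $\lambda\le\sqrt n$, and set
$$N=n+1,\qquad m=\lceil N^{3/2}/\lambda\rceil\ge N,\qquad D=Nm .$$
A *batch* has $m$ rounds, and an *epoch* has $N$ batches. Suppose that $T=JD$ for an integer $J\ge1$, and set
$$s^2=\frac1{24\log(4T)},\qquad\beta=\frac{11\sqrt{mT}}N,\qquad\eta=\frac{s^2}{100\beta}.$$

Write $\hat x=(1,x)\in\mathbb R^N$. Define $L_\mu:\mathbb R^N\to\mathbb R^n$ by $L_\mu(w_0,w)=w-w_0\mu$, so that $L_\mu\hat x=x-\mu$. The algorithm keeps a center $\mu\in\mathcal K$ and an invertible $N\times N$ matrix $B$. With their values in round $t$, define
$$S=(BB^{\mathsf T})^{-1},\qquad X_t(\xi)=\mu+L_\mu B\xi,\qquad h_t(\xi)=\phi_t(X_t(\xi)).$$
We write $\mu_t$ for the center in round $t$.

**Algorithm 2 (Coherent descent with a curvature sketch).** Initialize $B=I/N$, $H=N^2I$, $W=0\in\mathbb R^{N\times N}$ and $\theta=0\in\mathbb R^N$. In each epoch:

1. Draw independent $y_1,\dots,y_N\sim\mathcal N(0,I_N)$. Prepare Gaussian registers $z_1,\dots,z_N\in\mathbb R^N$.

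2. In each batch of the epoch:

   (a) Choose $\mu\in\arg\max_{x\in\mathcal K}\langle\theta,\hat x\rangle/\|\hat x\|_H$. Prepare a Gaussian register $z_0\in\mathbb R^N$.

   (b) In each round $t$, with probability $1/2$ apply $e^{\mathrm i\lambda h_t(z_0)}$. Otherwise $t$ is a *probe round*. Draw independent uniform $i_t\in\{1,\dots,N\}$ and $\epsilon_t\in\{\pm1\}$, and an independent $w_t\sim\mathcal N(0,I_N)$. Apply $e^{\mathrm i\lambda\epsilon_th_t(\xi_t)}$, where
   $$\xi_t=s\epsilon_ty_{i_t}+sz_{i_t}+\sqrt{1-2s^2}\,w_t .$$

   (c) Measure the momentum $p_0$ of $z_0$. Let $G$ be the orthogonal projection of $2p_0/\lambda$ onto $(B^{-1}\hat\mu)^\perp$. Update
   $$\theta\leftarrow\theta-B^{-\mathsf T}G,\qquad H\leftarrow(1+\|G\|^2/\beta^2)H .$$

3. Measure the momenta $p_1,\dots,p_N$, and set $\Delta=\frac{2\eta}{\lambda s^2}\sum_iy_ip_i^{\mathsf T}$.

4. Take a singular value decomposition $W+\Delta=\sum_i\sigma_ia_ib_i^{\mathsf T}$. Update
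$$W\leftarrow\sum_{\sigma_i\le1}\sigma_ia_ib_i^{\mathsf T},\qquad B\leftarrow B\Big(I+\sum_{\sigma_i>1}\sigma_i^2b_ib_i^{\mathsf T}\Big)^{-1/2},\qquad H\leftarrow H+S_{\rm new}-S_{\rm old}.$$

Each round uses one query. The center follows the conic form of Blackwell's strategy [19], with a growing metric. Throughout the run, $S$ is nondecreasing, $H\succeq S$, $\|W\|\le1$ and $\|B\|\le1/N$. Since $\|L_\mu\|\le\sqrt2$, almost everywhere we have
$$\|\nabla h_t\|\le5/N,\qquad\langle\nabla h_t,B^{-1}\hat x\rangle=\langle\nabla\phi_t(X_t),x-\mu_t\rangle\in[-6,6]\quad(x\in\mathcal K). \tag{2}$$

The center and $B$ do not depend on the current epoch's vectors $y_i$. So in both kinds of round, given $\mu_t$ and $B$, the argument of $h_t$ is standard Gaussian. Below, $X_t=X_t(\xi)$ for an independent $\xi\sim\mathcal N(0,I_N)$. Define
$$u_t^x(\xi)=\langle\nabla\phi_t(X_t),X_t-x\rangle-\psi_t(X_t)+f_t(x),$$
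$$c_t=\mathbb E_\xi\langle\nabla\phi_t(X_t),X_t-\mu_t\rangle=\mathbb E_\xi\langle\nabla h_t(\xi),\xi\rangle .$$
Lemma 1 and Jensen's inequality give $u_t^x\ge0$ and $0\le\mathbb E_\xi u_t^{\mu_t}\le c_t$. Put
$$\mathrm{Lin}(x)=\sum_t\mathbb E\langle\nabla\phi_t(X_t),\mu_t-x\rangle,\qquad\mathrm{Gap}(x)=\sum_t\mathbb Eu_t^x,\qquad\mathrm{Cost}=\sum_t\mathbb Ec_t .$$
The regret against $x$ is at most
$$\sum_t\mathbb E[\psi_t(X_t)-f_t(x)]=\mathrm{Lin}(x)+\mathrm{Cost}-\mathrm{Gap}(x). \tag{3}$$

Let $S_*$ be the final value of $S$. The next three lemmas bound the linear term by the final metric, bound that metric by the convexity gap, and control the cost of exploration.

**Lemma 3.** *For every $x\in\mathcal K$, $\ \mathrm{Lin}(x)\le2e\beta\,\mathbb E\|\hat x\|_{S_*}$.*

**Lemma 4.** *For every $x\in\mathcal K$, we have $\mathbb E\|\hat x\|_{S_*}\le6T$ and*
$$\mathbb E\|\hat x\|_{S_*}\le3N+\frac{18\eta}s\big(\mathrm{Gap}(x)+\mathrm{Cost}+1\big).$$

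**Lemma 5.** *$\mathrm{Cost}\le\big(2N+4N\log(12T)\big)/\eta$.*

### 3.2 Analysis for general convex loss functions

**Theorem 3.** *If $0<\lambda\le\sqrt n$ and $T\ge2$, then $\mathcal R=O(n^{3/4}\sqrt{T/\lambda}\,\log^2T)$.*

*Proof.* The claimed bound is $O(n^{1/4}\sqrt{\kappa T}\log^2T)$. For $T<\kappa$ it follows from $\mathcal R\le2T$. For $\kappa\le T<D=O(\kappa n^{3/2})$ it follows from Theorem 1.

For $T\ge D$, append zero losses until $D$ divides $T$, which at most doubles $T$, and run Algorithm 2. Since $36e\beta\eta/s\le1$, Lemmas 3 and 4 give
$$\mathrm{Lin}(x)\le17N\beta+\mathrm{Gap}(x)+\mathrm{Cost}+1 .$$
The gap cancels in (3). By Lemma 5, the regret is at most
$$17N\beta+2\,\mathrm{Cost}+1=O(N\beta\log^2T).$$
Finally, $N\beta=11\sqrt{mT}=O(n^{3/4}\sqrt{T/\lambda})$. ∎

## 4 Lower bounds

### 4.1 The hard instances

Let $n\ge12$ and $k=\lceil2n/3\rceil$. Fix an integer $d$ and a number $\varepsilon$ with
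$$1\le d\le\min\{n/3,T\},\qquad0<\varepsilon\le1/(6\sqrt d).$$
Write $y\in\mathbb R^k$ for the first $k$ coordinates of $x$, and $z\in\mathbb R^d$ for the next $d$.

An instance consists of a $k\times d$ matrix $A$ with $\|A\|\le5$ and a vector $\zeta\in\{\pm\varepsilon\}^d$. Split the rounds into $d$ consecutive blocks, each of length at least $T/(2d)$. Throughout block $j$ the loss is
$$f_t(x)=\tfrac18\big(\|Az-y\|+\|z_{\le j}-\zeta_{\le j}\|\big). \tag{4}$$
These losses are convex, with Lipschitz constant at most $(\sqrt{26}+1)/8<4/5$. They all vanish at $x^*=(A\zeta,\zeta,0)$, and $\|x^*\|^2\le26d\varepsilon^2<1$. Each block introduces a new sign, and so requires knowledge of $A$ in a new direction.

We draw $\zeta$ uniformly, and draw $A$ independently with density $\chi^2$, where
$$\chi(A)\propto\min\{1,(5-\|A\|)_+\}\,e^{-n\|A\|_F^2/4}.$$

Purify the player, and keep $A$ in an additional register with initial amplitude $\chi$. All operations are diagonal in $A$, so expected losses are unchanged. Let $P=-\mathrm i\nabla_A$, a $k\times d$ matrix of commuting observables, and let $P_j$ consist of its first $j$ columns. The player's own operations do not change the distribution of $P$.

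Write $\langle\cdot\rangle$ for expectation in the joint state at fixed $\zeta$. Let $\ell_t=\langle f_t(x_t)\rangle$ be the loss in round $t$.

**Lemma 6.** *Let $j\le d$, and let $C$ be a fixed positive definite $j\times j$ matrix.*

*(a) Just before query $t$,*
$$\big\langle\|z_{\le j}\|_{(C+P_j^{\mathsf T}P_j)^{-1}}\big\rangle\le\frac8n\big\langle\|Az-y\|\big\rangle .$$

*(b) Query $t$ changes $\langle\log\det(C+P_j^{\mathsf T}P_j)\rangle$ by at most $8\pi\ell_t/\kappa$ in absolute value.*

Part (a) is an uncertainty relation: predicting $Az$ requires large momentum in the direction $z$. It plays the role of the Fisher-information anticoncentration bound in [8]. Part (b) says that the player must pay for this momentum. Together they give the following.

**Lemma 7.** *Averaged over $A$ and $\zeta$, every player has total loss at least $\min\{\kappa d,\varepsilon T\}/1600$ on (4).*

### 4.2 Analysis for general convex loss functions

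**Theorem 4.** *For all $n\ge12$, $T\ge1$ and $\lambda>0$,*
$$\mathcal R=\Omega\big(\sqrt T+\min\{T,\ \kappa^{1/3}T^{2/3},\ \kappa n\}\big).$$

*Proof.* First let $f_t(x)$ be the first coordinate of $x$ times an independent uniform sign. The state queried in round $t$ is independent of that sign, so the player's expected loss is zero. The best fixed point has expected loss $-\Omega(\sqrt T)$. This gives the first term. It also proves the theorem when $\kappa\le T^{-1/2}$, since then $\kappa^{1/3}T^{2/3}\le\sqrt T$.

In the remaining cases, apply Lemma 7 with $\varepsilon=1/(6\sqrt d)$. The total loss on (4) equals the regret. If $\kappa\ge T$, then $d=1$ gives $\Omega(T)$. If $T^{-1/2}<\kappa<T$, take
$$d=\big\lfloor\min\{(T/\kappa)^{2/3},\,n/3\}\big\rfloor .$$
Then $1\le d\le T$ and $\varepsilon T\ge\kappa d/6$. The regret is $\Omega(\kappa d)=\Omega(\min\{\kappa^{1/3}T^{2/3},\kappa n\})$. ∎

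### 4.3 Analysis for $\alpha$-strongly convex loss functions

**Theorem 5.** *If $n\ge12$, $0<\alpha\le1/5$ and $\max\{\kappa,1/\kappa\}\le T\le\kappa n^2$, then $\mathcal R_\alpha=\Omega(\sqrt{\kappa T})$.*

*Proof.* Add $\frac\alpha2\|x\|^2$ to (4). The new losses are 1-Lipschitz and $\alpha$-strongly convex. The added phase is known, so Lemma 7 still applies to the part (4) of the player's loss. The comparator $x^*$ now pays at most $3Td\varepsilon^2$.

Take $d=\lceil\sqrt{T/\kappa}/6\rceil$, so that $d\le\min\{n/3,T,\sqrt{T/\kappa}\}$. Take $\varepsilon=c\kappa d/T\le c/d$ with $c=10^{-4}$. The regret is at least
$$\frac{c\kappa d}{1600}-3c^2\kappa d=\Omega(\sqrt{\kappa T}).\qquad∎$$

## 5 Conclusion

For Lipschitz convex losses on the ball and an oblivious adversary, one unit-strength phase query per round has minimax regret $\Theta(n^{1/3}T^{2/3})$ when $n\le T\le n^{5/2}$. Among bounds $\widetilde O(n^a\sqrt T)$ valid for all horizons, the optimal exponent is $a=3/4$.

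We have not determined the regret for $T\gg n^{5/2}$, where it lies between $\Omega(\sqrt T+n^2)$ and $\widetilde O(n^{3/4}\sqrt T)$. Other natural questions concern general convex bodies, adaptive adversaries, and players whose memory stays coherent for only a few rounds.

## Appendix A. Notations and standard facts

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $\|v\|_H^2=v^{\mathsf T}Hv$. For functions of Gaussian variables, $\|\cdot\|_{L^p}$ is the $L^p$ norm. Logarithms are natural. A function $f$ is $\alpha$-strongly convex if $f-\frac\alpha2\|\cdot\|^2$ is convex. We use the following facts.

- **Hardy's inequality.** For $l\ge3$ and $u\in H^1(\mathbb R^l)$, $\int|u(p)|^2\|p\|^{-2}dp\le\frac4{(l-2)^2}\int\|\nabla u\|^2dp$.
- **Löwner–Heinz inequality.** If $0\preceq X\preceq Y$ as quadratic forms, then $X^{1/2}\preceq Y^{1/2}$.
- **Hypercontractivity** [20]. Let $T_\rho U(\xi)=\mathbb E_wU(\rho\xi+\sqrt{1-\rho^2}\,w)$, with $\xi,w$ independent standard Gaussians. Then $\|T_\rho U\|_{L^4}\le\|U\|_{L^{1+3\rho^2}}$.
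- **Mirsky's inequality.** Ordered singular values satisfy $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2$.
- **Gordon's bound.** A $k\times d$ matrix of independent standard Gaussians has expected norm at most $\sqrt k+\sqrt d$.

## Appendix B. Proofs of the lemmas

### Proof of Lemma 1

Drop the index $t$. The maps $\Pi$ and $\operatorname{dist}(\cdot,\mathcal K)$ are 1-Lipschitz, so $\phi$ is 3-Lipschitz. The function $\tilde f(X)=\min_{x\in\mathcal K}\{f(x)+\|X-x\|\}$ is a convex 1-Lipschitz extension of $f$, and $\psi\ge\tilde f$.

In the interior of $\mathcal K$, the displayed inequality is strong convexity. Now let $X=ru$, with $r>1$ and $\|u\|=1$, be a point where $\phi$ is differentiable. Let $g$ be a subgradient of $\tilde f$ at $u$, so $\|g\|\le1$, and let $g_\perp$ be its component orthogonal to $u$.

The restriction of $f-\langle g,\cdot\rangle$ to the unit sphere is differentiable and minimal at $u$. Hence $\nabla\phi(X)=g_\perp/r+2u$, and
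$$\langle\nabla\phi(X),X-x\rangle-\langle g,u-x\rangle=(1-\tfrac1r)\langle g_\perp,x\rangle+2(r-1)+(2-\langle g,u\rangle)(1-\langle u,x\rangle)\ge r-1 .$$
It remains to use $\langle g,u-x\rangle\ge f(u)-f(x)+\frac\alpha2\|u-x\|^2$. ∎

### Proof of Lemma 2

The state $\Psi$ satisfies $p_a\Psi=(\partial_aF+\mathrm iz_a/2)\Psi$. Therefore $\langle p_a\rangle=\mathbb E\,\partial_aF$ and
$$\langle p_ap_b\rangle=\operatorname{Re}\langle p_a\Psi,p_b\Psi\rangle=\mathbb E[\partial_aF\,\partial_bF]+\tfrac14\mathbb E[z_az_b].\qquad∎$$

### Proof of Lemma 3

We first show that $\langle\theta,\hat x\rangle\le\beta\|\hat x\|_H$ for all $x\in\mathcal K$, at all times. This holds initially, and step 4 only increases $H$.

Consider step 2(c). Let $w$ be the projection of $H^{-1}\theta$, in the $H$-norm, onto the cone generated by $\{\hat x:x\in\mathcal K\}$. Then $w$ is a nonnegative multiple of $\hat\mu$, $\|w\|_H\le\beta$, and $\langle\theta,\hat x\rangle\le\langle Hw,\hat x\rangle$ on $\mathcal K$. By construction $\langle w,B^{-\mathsf T}G\rangle=0$. Since $H\succeq S$, we also have $\|B^{-\mathsf T}G\|_{H^{-1}}\le\|G\|$. Thus
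$$\langle\theta-B^{-\mathsf T}G,\hat x\rangle\le\|Hw-B^{-\mathsf T}G\|_{H^{-1}}\|\hat x\|_H\le\sqrt{\beta^2+\|G\|^2}\,\|\hat x\|_H ,$$
which is the claim for the updated pair $(\theta,H)$.

Condition on the start of a batch. By Lemma 2, $2p_0/\lambda$ has mean $\sum_t\mathbb E_\xi\nabla h_t$, summed over the batch. By (2), this mean is orthogonal to $B^{-1}\hat\mu$, so it is also the mean of $G$. Consequently the final $\theta$ satisfies $\mathbb E\langle\theta,\hat x\rangle=\mathrm{Lin}(x)$. With $M=T/m$, Lemma 2 also gives, conditionally,
$$\mathbb E\|G\|^2\le\frac N{\lambda^2}+\frac{100m^2}{N^2}\le\frac{101m^2}{N^2}\le\frac{\beta^2}M .$$

At the start of batch $k$, put $\rho_k=\|\hat x\|_S$ and $V_k=\|\hat x\|_H^2/\rho_k\ge\|\hat x\|_H$. The index $M+1$ denotes the end of the run. Since $\rho_k$ is nondecreasing,
$$V_{k+1}\le(1+\|G\|^2/\beta^2)V_k+2(\rho_{k+1}-\rho_k),\qquad V_1=\rho_1 .$$
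Taking expectations and iterating gives $\mathbb EV_{M+1}\le2e\,\mathbb E\rho_{M+1}$. Hence $\mathrm{Lin}(x)\le\beta\,\mathbb EV_{M+1}\le2e\beta\,\mathbb E\|\hat x\|_{S_*}$. ∎

### Moments of one epoch

Fix an epoch. Let $\mathcal G$ consist of the history before it, its set $\mathcal I$ of probe rounds, and its outcomes $p_0$. Then $\mathcal G$ determines every $h_t$ in the epoch. The outcomes $p_0$ do not depend on the vectors $y_i$ or on $(i_t,\epsilon_t,w_t)$, so these variables keep their original laws given $\mathcal G$. All expectations in this subsection are conditional on $\mathcal G$.

Given these classical variables as well, the registers $z_1,\dots,z_N$ are in a product state. By Lemma 2, $\Delta$ therefore has the same first and second moments as
$$\frac\eta{\lambda s^2}\sum_iy_i\gamma_i^{\mathsf T}+\frac{2\eta}s\sum_{t\in\mathcal I}\epsilon_ty_{i_t}\nabla h_t(\xi_t)^{\mathsf T}, \tag{5}$$
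where $z_i,\gamma_i$ are now independent classical standard Gaussians. Since $\mathbb E[\epsilon_ty_{i_t}\mid\xi_t]=s\xi_t$,
$$\mathbb E\operatorname{tr}\Delta=2\eta\sum_{t\in\mathcal I}c_t . \tag{6}$$

Define
$$g(y,z)=\sum_{t\in\mathcal I}\mathbb E_{\epsilon,w}\Big[\epsilon\,\nabla h_t\big(s\epsilon y+sz+\sqrt{1-2s^2}\,w\big)\Big].$$
Given all $(y_i,z_i)$, the terms of the second sum in (5) are independent, and their total mean is $\frac1N\sum_iy_ig(y_i,z_i)^{\mathsf T}$.

Let $V$ be a $\mathcal G$-measurable matrix with $N$ rows such that $\|V^{\mathsf T}\nabla h_t\|\le b$ for all $t$ in the epoch. Put $\nu=(\mathbb E\|V^{\mathsf T}g\|^4)^{1/4}$. We claim that
$$\|\mathbb E\Delta V\|_F\le\frac{2\eta\nu}s,\qquad\mathbb E\|\Delta V\|_F^2\le\frac{\eta^2N^2\|V\|_F^2}{\lambda^2s^4}+\frac{4\eta^2}{s^2}\big(DNb^2+3\nu^2\big). \tag{7}$$

Bessel's inequality gives $\|\mathbb E[yg^{\mathsf T}V]\|_F\le\nu$, which is the first bound. In the second bound, the first term comes from the $\gamma_i$, and $DNb^2$ bounds the sum of the conditional variances. The conditional mean is an average of $N$ independent copies of $yg^{\mathsf T}V$. Its second moment is at most
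$$\nu^2+\tfrac1N\mathbb E\big[\|y\|^2\|V^{\mathsf T}g\|^2\big]\le(1+\sqrt3)\nu^2,$$
because $\mathbb E\|y\|^4\le3N^2$. This proves (7).

We will use the following consequences of the parameter choices:
$$N^3/\lambda^2\le m^2,\qquad N\le m,\qquad\eta^2m^2/s^4\le N/(10^6J). \tag{8}$$

### Proof of Lemma 4

Fix an epoch, condition on $\mathcal G$, and let $v=B^{-1}\hat x$, so that $\|v\|=\|\hat x\|_S$. By (2),
$$\langle\nabla h_t,v\rangle=f_t(x)-f_t(\mu_t)+u_t^{\mu_t}-u_t^x .$$
The constant $f_t(x)-f_t(\mu_t)$ cancels in $g$ because of the random sign. Put $U=\sum_{t\in\mathcal I}(u_t^{\mu_t}+u_t^x)\ge0$. Then
$$|\langle g(y,z),v\rangle|\le\mathbb E_\epsilon\,(T_{\sqrt2s}U)\big((\epsilon y+z)/\sqrt2\big).$$

Lemma 1 gives $u_t^x\le4\|X_t-x\|$, and we have $\mathbb E_\xi\|X_t-\mu_t\|^2\le2/N\le1$. Hence $\|U\|_{L^2}\le16D$. Apply hypercontractivity, and then interpolate between $L^1$ and $L^2$ with exponent $\vartheta=12s^2/(1+6s^2)\le1/\log(16T^2)$. For $V=v$ this gives
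$$\nu\le\|U\|_{L^{1+6s^2}}\le\|U\|_{L^1}^{1-\vartheta}(16T)^\vartheta\le e\big(\|U\|_{L^1}+1/T\big).$$

Set $\omega=\frac{2e\eta}s(\|U\|_{L^1}+1/T)$. By (7) with $b=6$, and by (8),
$$\|\mathbb E[\Delta v\mid\mathcal G]\|\le\omega,\qquad\mathbb E[\|\Delta v\|^2\mid\mathcal G]\le\frac{\|v\|^2+N^2}J+3\omega^2 .$$

Let $q^2=\|v\|^2+\|Wv\|^2+N^2$, and use primes for values after step 4. That step gives $\|v'\|^2=\|v\|^2+\sum_{\sigma_i>1}\sigma_i^2\langle b_i,v\rangle^2$ and $W'v'=W'v$. Therefore
$$q'^2=\|v\|^2+\|(W+\Delta)v\|^2+N^2 .$$
It follows that
$$\mathbb E[q'^2\mid\mathcal G]\le(1+1/J)q^2+2q\omega+3\omega^2\le(1+1/J)(q+2\omega)^2 .$$

Take square roots, use Jensen's inequality, and iterate over the $J$ epochs. Initially $q\le\sqrt3N$. Writing $U_j$ for the function $U$ of epoch $j$, we obtain
$$\mathbb E\|\hat x\|_{S_*}\le3N+\frac{18\eta}s\Big(1+\sum_j\mathbb E\|U_j\|_{L^1}\Big).$$
The sum is at most $\mathrm{Gap}(x)+\mathrm{Cost}$, which proves the displayed bound of the lemma. The sum is also at most $16T$. Since $N\le T$ and $\eta/s\le1/1100$, the bound $6T$ follows. ∎

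### Proof of Lemma 5

For $\sigma>1$ we have $\sigma\le\frac54+(\sigma-1)^2\le2\log(1+\sigma^2)+(\sigma-1)^2$. Since $\|W\|\le1$, Mirsky's inequality gives $\sum_{\sigma_i>1}(\sigma_i-1)^2\le\|\Delta\|_F^2$. In step 4, therefore,
$$\operatorname{tr}(W+\Delta)-\operatorname{tr}W'\le\sum_{\sigma_i>1}\sigma_i\le2\log\frac{\det S'}{\det S}+\|\Delta\|_F^2 .$$
Sum over the epochs. The final $W$ has trace at most $N$, and the initial $S$ has determinant at least 1. Thus
$$\sum_j\operatorname{tr}\Delta_j\le N+2\log\det S_*+\sum_j\|\Delta_j\|_F^2 .$$

We take the expectation of each term.

- Round $t$ is a probe round with probability $1/2$, independently of $c_t$. By (6), the left side has expectation $\eta\,\mathrm{Cost}$.
- Apply (7) with $V=I$, $b=5/N$ and $\nu\le Db=5m$. By (8), $\mathbb E\|\Delta_j\|_F^2\le401\eta^2m^2/s^4\le N/J$.
- Each standard basis vector $\mathbf e_i$ of $\mathbb R^N$ equals $\hat0$ or $\hat x-\hat0$ for some $x\in\mathcal K$. By Lemma 4, $\mathbb E\|\mathbf e_i\|_{S_*}\le12T$. The inequalities of Hadamard and Jensen give $\mathbb E\log\det S_*\le2N\log(12T)$.

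Combining these three estimates proves the lemma. ∎

### Proof of Lemma 6

The amplitude $\chi$ lies in the Sobolev space $H^1$, and each query is a phase that is uniformly Lipschitz in $A$. So the joint state remains in $H^1$ as a function of $A$, and all expectations below are finite.

The query and the observables in the lemma are diagonal in $x_t$, $a_t$ and the last $d-j$ columns of $A$. We fix these variables and integrate over them at the end. If $z_{\le j}=0$, the left side of (a) vanishes and the query commutes with $P_j$. Assume from now on that $z_{\le j}\ne0$.

*Reduction to one column.* Choose an invertible $j\times j$ matrix $E$ with first column $z_{\le j}$ and
$$E^{\mathsf T}C^{-1}E=\operatorname{diag}(1/\omega,1,\dots,1),\qquad\omega>0 .$$
Change variables from the first $j$ columns $A_{\le j}$ to $A_{\le j}E$. The conjugate momentum is $P_jE^{-\mathsf T}$, which we write as $[\,p,\ P'\,]$ with first column $p$. The residual $r=Az-y$ is a translate of the first new column, so $p=-\mathrm i\nabla_r$. Put
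$$M=(I+P'P'^{\mathsf T})^{-1},\qquad Z=\omega+p^{\mathsf T}Mp .$$
The Schur complement formula gives
$$\det(C+P_j^{\mathsf T}P_j)=(\det E)^2\det(I+P'^{\mathsf T}P')\,Z,\qquad\|z_{\le j}\|^2_{(C+P_j^{\mathsf T}P_j)^{-1}}=Z^{-1}.$$
Up to a constant phase, the query is $O=e^{\mathrm ia_t\|r\|/8}$. It commutes with $P'$, so we may fix $P'$ as well.

*Part (a).* We have $0\preceq M\preceq I$, and $M$ is the identity on a subspace of dimension $l=k-j+1$. Here $l-2\ge n/3-1\ge n/4$. Let $p_\perp$ be the component of $p$ in that subspace. Hardy's inequality in momentum space gives
$$Z^{-1}\preceq\|p_\perp\|^{-2}\preceq\frac{64}{n^2}\|r\|^2 .$$
By the Löwner–Heinz inequality,
$$Z^{-1/2}\preceq\frac8n\|r\|, \tag{9}$$
which proves (a).

*Part (b).* Let $Z'=O^\dagger ZO$. The quadratic forms of $Z$ and $Z'$ have the common domain $H^1$. They are $\omega\|\varphi\|^2+\|Y\varphi\|^2$ and $\omega\|\varphi\|^2+\|(Y+V)\varphi\|^2$, where
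$$Y=M^{1/2}p,\qquad V=\frac{a_t}8M^{1/2}\frac r{\|r\|},\qquad\|V\varphi\|\le\frac\lambda8\|\varphi\| .$$

Let $\Psi$ be the state. For $u>0$, put $\varphi=(Z+u)^{-1}\Psi$ and $\varphi'=(Z'+u)^{-1}\Psi$. Subtracting the two forms at $(\varphi,\varphi')$ gives
$$\langle(Z+u)^{-1}\rangle-\langle(Z'+u)^{-1}\rangle=\langle Y\varphi,V\varphi'\rangle+\langle V\varphi,(Y+V)\varphi'\rangle .$$
The absolute value of the right side is at most
$$\frac\lambda8\Big(\|Z^{1/2}\varphi\|\|\varphi'\|+\|\varphi\|\|Z'^{1/2}\varphi'\|\Big)\le\frac\lambda{16\sqrt u}\Big(\langle(Z+u)^{-1}\rangle+\langle(Z'+u)^{-1}\rangle\Big).$$
Here we used $2ab\le u^{-1/2}a^2+u^{1/2}b^2$, the identity $\|Z^{1/2}\varphi\|^2+u\|\varphi\|^2=\langle(Z+u)^{-1}\rangle$, and its primed version.

Integrate over $u>0$, using
$$\log Z=\int_0^\infty\Big(\frac1{1+u}-\frac1{Z+u}\Big)du,\qquad\int_0^\infty\frac{du}{\sqrt u\,(Z+u)}=\pi Z^{-1/2}.$$
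This gives
$$|\langle\log Z'\rangle-\langle\log Z\rangle|\le\frac{\pi\lambda}{16}\big(\langle Z^{-1/2}\rangle+\langle Z'^{-1/2}\rangle\big).$$
Since $O$ commutes with $r$, inequality (9) also holds for $Z'$. So the right side is at most $\pi\langle\|r\|\rangle/\kappa$. After integrating over the fixed variables, $\langle\|r\|\rangle\le8\ell_t$, which proves (b). ∎

### Proof of Lemma 7

Define the following functions of $P$, with $\Phi_0=0$:
$$\Phi_j=\log\det\Big(I+\frac{P_j^{\mathsf T}P_j}{4n^2}\Big),\qquad\delta_j=\Phi_j-\Phi_{j-1},\qquad Q_j=(4n^2I+P_j^{\mathsf T}P_j)^{-1},$$
$$\Lambda_j=\log\Big(1+\frac{4n^2}{\varepsilon^2}\|\zeta_{\le j}\|_{Q_j}^2\Big).$$
Informally, $\delta_j$ measures what the player knows about column $j$, and $\Lambda_j$ measures its ignorance of the direction needed in block $j$.

Write $\langle\cdot\rangle_j$ for expectation just before the first query of block $j$. Let $\mathcal L_j$ be the sum of $\ell_t$ over that block, and let $\mathcal L=\sum_j\mathcal L_j$.

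*Step 1: the initial state.* Let $\gamma$ be the density of a $k\times d$ matrix with independent $\mathcal N(0,1/n)$ entries. Under $\gamma$ we have $\mathbb E\|A\|\le\sqrt2$, so $\|A\|\le4$ with probability at least $1/2$. The cutoff in $\chi$ is 1-Lipschitz in the Frobenius norm, and $\int\|\nabla\sqrt\gamma\|_F^2=nkd/4$. Hence
$$\langle\|P\|_F^2\rangle_1=\int\|\nabla\chi\|_F^2\le4+n^2d\le2n^2d .$$
Since $\log\det(I+X)\le\operatorname{tr}X$, we get $\langle\Phi_d\rangle_1\le d/2$.

*Step 2: learning columns in advance is costly.* Put $\Gamma_j=\Phi_d-\Phi_{j-1}$, so that $\delta_j=\Gamma_j-\Gamma_{j+1}$ and $\Gamma_{d+1}=0$. By Lemma 6(b), query $t$ changes $\langle\Gamma_j\rangle$ by at most $16\pi\ell_t/\kappa$. Therefore
$$\sum_{j=1}^d\langle\delta_j\rangle_j=\langle\Phi_d\rangle_1+\sum_{j=1}^{d-1}\big(\langle\Gamma_{j+1}\rangle_{j+1}-\langle\Gamma_{j+1}\rangle_j\big)\le\frac d2+\frac{16\pi\mathcal L}\kappa . \tag{10}$$

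*Step 3: a new sign is hard to predict around.* Fix $\zeta_{<j}$ and a value of $P$. The two possible vectors $\zeta_{\le j}$ are at $Q_j$-distance $2\varepsilon\sqrt{(Q_j)_{jj}}$. By Cramer's rule, $(Q_j)_{jj}=e^{-\delta_j}/(4n^2)$. So for at least one of the two signs,
$$\Lambda_j\ge\log(1+e^{-\delta_j})\ge\log2-\delta_j/2 .$$
For the other sign, $\Lambda_j\ge0$. The state at the start of block $j$ does not depend on $\zeta_j$. Averaging over $\zeta$, and using $\frac12\log2\ge\frac13$ and (10), we obtain
$$\mathbb E_\zeta\sum_j\langle\Lambda_j\rangle_j\ge\frac d3-\frac14\mathbb E_\zeta\sum_j\langle\delta_j\rangle_j\ge\frac{5d}{24}-\frac{4\pi\,\mathbb E_\zeta\mathcal L}\kappa . \tag{11}$$

*Step 4: ignorance causes loss.* Let $t$ lie in block $j$. We have $\log(1+u^2)\le u$ for $u\ge0$, and
$$\|\zeta_{\le j}\|_{Q_j}\le\|z_{\le j}\|_{Q_j}+\frac{\|z_{\le j}-\zeta_{\le j}\|}{2n}.$$
By Lemma 6(a), just before query $t$,
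$$\langle\Lambda_j\rangle\le\frac{16\langle\|Az-y\|\rangle+\langle\|z_{\le j}-\zeta_{\le j}\|\rangle}\varepsilon\le\frac{128\,\ell_t}\varepsilon .$$

By the matrix determinant lemma, $\Lambda_j$ is the difference of two potentials from Lemma 6(b), with $C=4n^2(I+\zeta_{\le j}\zeta_{\le j}^{\mathsf T}/\varepsilon^2)$ and $C=4n^2I$. So $\langle\Lambda_j\rangle$ changes by at most $16\pi\mathcal L_j/\kappa$ during the block. Some round of the block has $\ell_t\le2d\mathcal L_j/T$. Thus
$$\langle\Lambda_j\rangle_j\le\Big(\frac{256d}{\varepsilon T}+\frac{16\pi}\kappa\Big)\mathcal L_j .$$

Sum over $j$, average over $\zeta$, and compare with (11):
$$\frac5{24}\le\Big(\frac{256}{\varepsilon T}+\frac{20\pi}{\kappa d}\Big)\mathbb E_\zeta\mathcal L .$$
This gives $\mathbb E_\zeta\mathcal L\ge\min\{\kappa d,\varepsilon T\}/1600$. ∎
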